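# Limits of exact offline scheduling for wireless energy harvesting nodes over a Gaussian channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline schedules for energy harvesting nodes are usually built one epoch at a time. For the Gaussian power-rate function, the algorithm of Gregori and Payaró never solves an equation with more than one exponential in it. We show how far such constructions can be extended. We consider exact computations on real numbers in which each step may solve any polynomial optimization problem with at most $k$ exponentials of its unknowns. For every $n\ge2$ we give a family of instances, with a finite battery and $n+1$ packets sharing one delay bound, in which the least energy of a fastest schedule almost always requires $k\ge 2n-2$. This is tight on the family. With $n$ packets, one of which may be overtaken by the others, the same lower bound holds for the minimum completion time. It also holds for feasibility tests built from uniquely solvable systems. Thus some step must handle almost all of the epochs at once. The bounds do not restrict numerical approximation.

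## I. Introduction

A node that harvests its energy must adapt its rate to the arrivals of both energy and data. Slow transmission saves energy, but it may violate a Quality of Service (QoS) constraint or let the battery overflow. In the *offline* approach all arrivals are known in advance, and one looks for an explicit construction of the best schedule.

Such constructions were given by Zafer and Modiano [2] for QoS constraints without harvesting, by Yang and Ulukus [3] for an unlimited battery, and by Tutuncuoglu and Yener [4] for a finite battery with all data present at the start. Gregori and Payaró [1] combined data arrivals, energy arrivals, a finite battery and QoS constraints. They minimize the completion time and, among equally fast schedules, prefer the one that needs less energy. Related string-tautening methods are surveyed in [5]. The algorithm of [1] only does arithmetic, compares numbers, evaluates the power-rate function and its inverse, and solves a scalar equation for the last epoch.

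Deadlines that are not ordered like the arrivals are less well understood. Without harvesting, a greedy algorithm is optimal [6]. With a constant recharge rate and a power-law cost, Bansal, Chan and Pruhs [7] gave a convex program and asked for a combinatorial algorithm. Barcelo et al. [8] found one for well-separated discrete speeds.

The closest impossibility results that we know of use Galois theory. Following Bajaj [9], Bunde [10] showed that flow time under an energy budget cannot be minimized by radicals. Bannister et al. [11] excluded roots of bounded degree for graph drawing problems. Such results say nothing about a method that may solve exponential equations, as the algorithm of [1] already does on a Gaussian channel.

In this paper we allow roots of every degree, exponentials, logarithms, the Lambert function, and the exact solution of optimization subproblems. We count only the number of exponentials that one step handles together, and call it the *width*. The algorithm of [1] has width one. For the Gaussian channel and every $n\ge2$, our contributions are:

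- A family of instances of the model of [1], with $n+1$ periodic packets and a common delay bound, for almost all of which the least energy of a fastest schedule has width exactly $2n-2$ (Theorem 1). The whole schedule has only $2n+1$ epochs.
- A family with $n$ packets, one of which may be overtaken, for almost all of which the minimum completion time has width $2n-2$ or $2n-1$ (Theorem 2).
- A proof that, for unordered deadlines, no test that solves uniquely solvable systems of width below $2n-2$ decides feasibility of all real instances with $n$ packets (Theorem 3).
- An example in which the overflow rule of [1] spends arbitrarily many times the energy of another schedule with the same completion time (Section V).

We use Ax's theorem [12] in the form given by Kirby [13], together with the submodular predimension of Hrushovski [14] and Zilber [15]. Jaoui and Kirby [16] apply these tools to integration in finite terms. The new ingredient is a cycle of data and energy constraints, which arises in both scheduling problems and which we prove cannot be solved in parts.

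Section II states the problems and the model of computation. Section III constructs the instances and characterizes their solutions. Section IV proves the lower bounds, Section V gives two examples, and Section VI concludes.

## II. Problem formulation

We use the model of [1] with the Gaussian power-rate function, in units such that
$$g(r)=e^r-1 .$$
Each data packet has an arrival time, a size and a deadline, which may be infinite. Each energy packet has an arrival time and a size. Energy is stored in a battery of capacity $C_{max}$, and any excess is lost.

A schedule is a measurable nonnegative rate function, divided among the packets. It is *feasible* if every packet is sent between its arrival and its deadline and the battery level is never negative. We write $T$ for its completion time and $E(T)$ for the energy that it spends on transmission.

**Problem 1 (Energy-efficient fastest schedule).** Every packet is due $\theta$ seconds after its arrival. Find the least value $E^\star$ of $E(T)$ among the feasible schedules with minimum $T$.

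This is the problem of [1], with its deadline constraint and its tie-breaking rule.

**Problem 2 (Unordered deadlines).** The deadlines are arbitrary, and packets may overtake one another. Find the minimum completion time $T^\star$.

**Definition 1 (Call).** Let $v$ be the list of real numbers stored so far. A *call of width $k$* has unknowns $x\in\mathbb R^k$ and $z\in\mathbb R^l$, where $l$ is arbitrary. It is specified by a polynomial $f$ and a Boolean combination $\Phi$ of polynomial equations and inequalities, all with rational coefficients. It returns a strict local minimizer of
$$\min_{x,z}\ f(v,x,e^x,z)\qquad\text{s.t.}\quad \Phi(v,x,e^x,z),$$
where $e^x=(e^{x_1},\dots,e^{x_k})$, and it stores $x$, $e^x$ and $z$. The entries of $x$ are its *exponents*. When $f=0$, the call returns an isolated solution of $\Phi$.

**Definition 2 (Width).** A *computation* is a finite sequence of calls, which starts with the input stored. Its width is the largest width of its calls. The *width of a number* over an input is the least width of a computation that stores it.

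The calls may be chosen separately for each input, with no limit on their number or degree. A lower bound on width therefore holds however an algorithm selects its next step.

Arithmetic and roots of polynomials have width zero. Exponentials, logarithms and the Lambert function have width at most one. So does the last-epoch equation $\tau g(D/\tau)=E$ of [1], which is the system $x\tau=D$, $\tau(e^x-1)=E$. A subproblem with a unique optimum that is polynomial in $k$ rates, their powers and any other variables is one call of width $k$.

**Definition 3 (Feasibility test).** A *test of width $k$* is a deterministic program that makes calls of width at most $k$ with $f=0$, and branches on the signs of stored numbers. On every instance, each of its calls must have exactly one solution, and it must stop and answer yes or no.

## III. Properties of the optimal solution

### A. A cycle of constraints

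Fix $n\ge2$. Consider $2n$ time slots with lengths $\ell_i>0$ and rates $r_i>0$, with indices taken modulo $2n$. Slots $2j-1$ and $2j$ share a data packet, and slots $2j$ and $2j+1$ share an amount of energy:
$$D_j=\ell_{2j-1}r_{2j-1}+\ell_{2j}r_{2j},\qquad j=1,\dots,n, \tag{1}$$
$$E_j=\ell_{2j}\,g(r_{2j})+\ell_{2j+1}\,g(r_{2j+1}),\qquad j=1,\dots,n. \tag{2}$$
We require $r$ to lie in the hyperplane $H$ given by
$$r_1-r_2+r_3-\dots-r_{2n}=0. \tag{3}$$

The following prices are the usual Lagrange multipliers of the energy and data constraints:
$$\pi_0=1,\qquad \pi_j=\pi_{j-1}e^{r_{2j-1}-r_{2j}},\qquad \mu_j=\pi_{j-1}e^{r_{2j-1}}=\pi_je^{r_{2j}} .$$
By (3), $\pi_n=\pi_0=1$.

For an arbitrary rate function $u(t)$ on the slots, let $U_j$ be the data it sends in slots $2j-1,2j$, and let $W_j$ be the energy it spends in slots $2j,2j+1$. Put $S_h=\sum_{j\le h}(W_j-E_j)$.

**Lemma 1.** Suppose that $r_{2j-1}<r_{2j}$ for $2\le j\le n$. If $\sum_j\mu_j(U_j-D_j)\ge0$ and $S_h\le0$ for all $h<n$, then $S_n\ge0$. Equality requires $u=r_i$ almost everywhere in each slot $i$.

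*Proof.* In slot $i$ we have $g(u)-g(r_i)\ge e^{r_i}(u-r_i)$, strictly unless $u=r_i$. Multiply by $\pi_j$ in slots $2j$ and $2j+1$, and integrate. This gives
$$S_n+\sum_{h=1}^{n-1}(\pi_h-\pi_{h+1})S_h=\sum_j\pi_j(W_j-E_j)\ \ge\ \sum_j\mu_j(U_j-D_j)\ge0 .$$
The hypothesis on $r$ gives $\pi_1>\dots>\pi_n$, so the sum over $h$ is nonpositive. Both claims follow. ∎

### B. Instances with a common delay bound

Let $\Lambda_1\subset\mathbb R^{2n}$ be the subspace on which $\ell_{2j-1}+\ell_{2j}$ does not depend on $j$, and call this common value $\theta$. Let $\Omega_1$ be the set of $(\ell,r)\in\Lambda_1\times H$ with positive entries such that
$$r_{2j-1}<r_{2j}\ \text{ and }\ E_j<E_1\quad(2\le j\le n),\qquad \theta\, g(D_n/\theta)<E_1 .$$
This set is open. It is nonempty, since for small $\varepsilon>0$ it contains
$$\ell=(\varepsilon,\,2-\varepsilon,\,1,1,\dots,1,1),\qquad r=(n+2,\,3,\,1,2,\dots,1,2).$$

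For $(\ell,r)\in\Omega_1$, place the slots in the order $1,2,\dots,2n$ on $[0,n\theta]$. *Family 1* consists of the following instances of Problem 1.

- The battery capacity is $C_{max}=E_1$.
- For $1\le j\le n$, a packet of size $D_j$ arrives at $(j-1)\theta$. A last packet, of size $D_n$, arrives at $n\theta$.
- Energy $C_{max}$ arrives at the starts of slots $1$, $2$ and $2n$, and at time $n\theta$.
- For $2\le j\le n-1$, energy $E_j$ arrives at the start of slot $2j$.

The instance is described by the $3n$ free parameters in $(\ell,D,E_1,\dots,E_{n-1})$. The number $E_n$ is not part of the input.

**Lemma 2.** In Family 1, the optimal schedule uses rate $r_i$ in slot $i$ and is unique almost everywhere. Moreover, $E^\star=C_{max}+E_1+\dots+E_n$.

*Proof.* At time $n\theta$ every feasible schedule has a full battery and only the last packet left. By Jensen's inequality, it finishes earliest by using the constant rate that spends exactly $C_{max}$. This meets the deadline because $\theta g(D_n/\theta)<C_{max}$. It remains to minimize the energy spent on $[0,n\theta]$.

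The rates $r_i$ are feasible. Slots $1$ and $2n$ each start with a full battery and use less than $E_n<C_{max}$. For $1\le j<n$, slots $2j$ and $2j+1$ use exactly the amount $E_j$ that is stored at the start of slot $2j$.

Every feasible schedule has $U_j=D_j$. It also has $S_h\le0$ for $h<n$, because the battery holds at most $E_1$ at the start of slot 2. Lemma 1 now applies. ∎

### C. Instances with one overtaken packet

Let $\Lambda_2=\mathbb R^{2n}$. Let $\Omega_2$ be the set of $(\ell,r)\in\Lambda_2\times H$ with all $\ell_i>0$ and
$$0<r_2<r_3<\dots<r_{2n}.$$
This set is open and nonempty. On it, $r_1=r_2+\sum_{j\ge2}(r_{2j}-r_{2j-1})>0$.

Place the slots in the order $2,3,\dots,2n,1$, starting at time 0. *Family 2* consists of the following instances of Problem 2.

- Packet 1 has size $D_1$, arrives at time 0 and has no deadline.
- For $2\le j\le n$, packet $j$ has size $D_j$, arrives at the start of slot $2j-1$ and is due at the end of slot $2j$.
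- For $1\le j\le n$, energy $E_j$ arrives at the start of slot $2j$.
- The battery is unlimited. Taking $C_{max}=\sum_jE_j$ would change nothing.

The instance is described by the $4n-1$ parameters $(\ell_2,\dots,\ell_{2n},D,E)$. Now it is $\ell_1$ that is not part of the input.

**Lemma 3.** In Family 2, $T^\star=\sum_i\ell_i$. Every feasible schedule that finishes by this time uses rate $r_i$ almost everywhere in slot $i$, and so spends all the energy.

*Proof.* The rates $r_i$ are feasible, with packet 1 sent in the first and last slots.

Take any feasible schedule that finishes by $\sum_i\ell_i$. It has $U_j\ge D_j$ for $j\ge2$, and $\sum_jU_j=\sum_jD_j$. Since $\mu_{j+1}/\mu_j=e^{r_{2j+1}-r_{2j}}>1$ for $j<n$,
$$\sum_j\mu_j(U_j-D_j)=\sum_{j\ge2}(\mu_j-\mu_1)(U_j-D_j)\ge0 .$$
Energy causality gives $S_h\le0$ for all $h\le n$. By Lemma 1 the schedule uses the rates $r_i$. As $r_1>0$, it does not finish before the end of the last slot. ∎

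By Lemmas 2 and 3, in each family the instance determines $(\ell,r)$. The map from $(\ell,r)$ to the parameters of the instance is therefore a smooth injection between spaces of equal dimension. Its image is open by invariance of domain, and it takes null sets to null sets. Below, "almost every instance" refers to Lebesgue measure on this open image.

## IV. Lower bounds on the width

Let $\Lambda$ be $\Lambda_1$ or $\Lambda_2$, and put
$$\kappa=\dim(\Lambda\times H)=\dim\Lambda+2n-1 .$$
Through (1) and (2), the $\kappa$ coordinates of $(\ell,r)$ determine the vector $p=(\ell,D,E)$, which has $\kappa+1$ coordinates. In both families the task is to compute one coordinate of $p$ from the other $\kappa$.

We write $\operatorname{td}$ for transcendence degree and use the following known result.

**Fact 1 (Ax [12]; Kirby [13, Theorems 1.1 and 1.2]).** There is a countable field $K\subset\mathbb R$, closed under $\exp$, with the following property. For almost every $t\in\mathbb R^\kappa$ and every finite real tuple $x$ that contains $t$,
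$$\operatorname{td}\big(K(x,e^x)/K\big)\ \ge\ \dim\langle x\rangle+\kappa,$$
where $\langle x\rangle$ is the $\mathbb Q$-span of $x$ in $\mathbb R/K$.

In the terms of [13], $K$ is the exponential algebraic closure of the empty set, and the inequality holds whenever $t$ is independent for that closure. Closures of finite sets are countable, so almost every $t$ is independent by Fubini's theorem. We call $(\ell,r)$ *generic* if its coordinates, in fixed rational bases of $\Lambda$ and $H$, form such a $t$.

Given a computation, let $F_i$ be the field generated over $K$ by the input and all numbers stored by the first $i$ calls. Let $A_i\subset\mathbb R/K$ be the $\mathbb Q$-span of their exponents, with $A_0=0$. The next lemma bounds what a call can produce.

**Lemma 4.** In every computation, $\operatorname{td}(F_i/K)-\dim A_i$ is nonincreasing in $i$.

*Proof.* See Appendix A. ∎

For a finite-dimensional $\mathbb Q$-subspace $A\subset\mathbb R/K$, define the predimension
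$$\delta(A)=\operatorname{td}\big(K(p,A,e^A)/K\big)-\dim A .$$
Here all real representatives of elements of $A$, and their exponentials, are adjoined. Transcendence degree is submodular and dimension is modular, so
$$\delta(A+B)+\delta(A\cap B)\le\delta(A)+\delta(B). \tag{4}$$

Let $X=\langle r_1,\dots,r_{2n}\rangle$. Part (iii) of the next lemma is the main step. Informally, no small set of rational combinations of the rates satisfies enough equations to be solved for by itself.

**Lemma 5.** Let $(\ell,r)$ be generic. Then:

(i) $\delta(X)=\kappa$, and $\delta(A)\ge\kappa$ for every $A\supseteq X$;

(ii) $\delta(0)=\kappa+1$;

(iii) $\delta(Y)\ge\kappa+2$ for every $Y\subset X$ with $1\le\dim Y\le2n-3$.

*Proof.* See Appendix B. ∎

**Lemma 6.** Let $(\ell,r)$ be generic. Every computation with input $p$ and width at most $2n-3$ satisfies $\operatorname{td}(F_i/K)-\dim A_i=\kappa+1$ for all $i$.

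*Proof.* Every element of $K(p,A_i,e^{A_i})$ is algebraic over $F_i$. Hence (4) and Lemmas 4 and 5 give
$$\begin{aligned}\delta(X\cap A_i)&\le\delta(A_i)+\delta(X)-\delta(X+A_i)\le\delta(A_i)\\&\le\operatorname{td}(F_i/K)-\dim A_i\le\kappa+1 .\end{aligned} \tag{5}$$

We show by induction that $X\cap A_i=0$. This holds for $i=0$. If $X\cap A_{i-1}=0$, then
$$\dim(X\cap A_i)\le\dim A_i-\dim A_{i-1}\le2n-3 .$$
By (5) and Lemma 5(iii), $X\cap A_i=0$.

The left side of (5) is therefore $\delta(0)=\kappa+1$, and equality holds throughout. ∎

**Theorem 1.** For $n\ge2$ and almost every instance of Family 1, the optimal energy $E^\star$ has width exactly $2n-2$.

**Theorem 2.** For $n\ge2$ and almost every instance of Family 2, the minimum completion time $T^\star$ has width $2n-2$ or $2n-1$.

*Proof of Theorems 1 and 2.* Almost every instance comes from a generic $(\ell,r)$. Up to rational linear changes of coordinates, the input is $p$ with one coordinate removed, namely $E_n$ or $\ell_1$. By Lemmas 2 and 3, the optimal value and this coordinate are obtained from each other by arithmetic.

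Suppose that a computation of width at most $2n-3$ stores the missing coordinate. Let $F$ and $A$ be its final field and space. The input has transcendence degree at most $\kappa$, so Lemma 4 gives $\operatorname{td}(F/K)-\dim A\le\kappa$. The same calls form a computation with input $p$, and it has the same $F$ and $A$ because $F$ contains $p$. This contradicts Lemma 6.

For the upper bound in Theorem 1, make one call with exponents $r_2,\dots,r_{2n-1}$ and further unknowns $r_1,r_{2n}$. Impose (1), (3), and (2) for $j<n$. The true solution is isolated, because $\Omega_1$ is open and the instance determines $r$. Two calls of width one and some arithmetic then give $E_n$.

For Theorem 2, use exponents $r_2,\dots,r_{2n}$ and further unknowns $\ell_1,r_1$, and impose (1)–(3). By (3), $e^{r_1}$ is a ratio of products of the other exponentials, so the width is $2n-1$. The solution is isolated for the same reason. ∎

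The optimal values are computed from the rates and lengths of the epochs with width one. The lower bounds therefore apply to the schedules too. They also reach rational inputs when the algorithm has bounded size.

**Corollary 1.** Fix $n\ge2$. Suppose that an algorithm has width at most $2n-3$ and uses only finitely many different sequences of calls on Family 1 or Family 2. Then it misses the optimal value on an open dense subset of that family, and in particular on instances with rational data.

*Proof.* Fix a sequence of calls. The set of instances on which some execution of it stores the optimal value is first-order definable in the real exponential field. This structure is o-minimal [19], so a definable null set is nowhere dense. The set is null by Theorem 1 or 2, and a finite union of nowhere dense sets is nowhere dense. ∎

The corollary covers any program with a fixed finite set of subroutines of width at most $2n-3$ whose number of steps is bounded in terms of the number of packets.

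A feasibility test need not compute any optimal value, so it requires a separate argument.

**Theorem 3.** For $n\ge2$, no test of width at most $2n-3$ decides feasibility for all real instances of Problem 2 with $n$ data packets and $n$ energy packets.

*Proof.* See Appendix A. ∎

## V. Examples

### A. The smallest case

For $n=2$, Family 1 has three data packets. Put $\gamma=\ell_4/\ell_1$ and $w=e^{r_2}$. Eliminating the other rates from (1)–(3) gives
$$\ell_2\,w+\ell_3\,e^{(D_2-\gamma D_1)/\theta}\,w^{\gamma}=C_{max}+\ell_2+\ell_3 .$$
By Theorem 1, for almost every instance its root has no finite expression in the data by exponentials, logarithms, Lambert functions and roots of polynomials over the reals.

For rational $\gamma$ the equation becomes polynomial, with a degree that depends on the numerator and denominator of $\gamma$. This explains the words "almost every" in the theorem and the finiteness assumption in Corollary 1.

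### B. The cost of avoiding overflows

Lemma 2 of [1] lets the battery overflow only when the data buffer is empty. The unique optimum of Family 1 violates this rule at the start of slot 2. The loss from following the rule can be arbitrarily large.

Let $C_{max}=2$ and $\theta=1$. Packets of size 1 arrive at times 0 and 1. Energy packets of size 2 arrive at times $0,\varepsilon,\dots,h\varepsilon$ and at time 1. Choose $\varepsilon$ so small that $h\varepsilon<1$ and $h\varepsilon\ln(1+2/\varepsilon)<1$.

As in Lemma 2, the second packet alone determines the minimum completion time, and it then costs 2 units of energy. Sending the first packet at rate 1 is feasible and costs $e-1$. Thus $E^\star=e+1$.

No schedule can finish the first packet by time $h\varepsilon$. A schedule that obeys the rule must therefore empty its battery before each of the arrivals at $\varepsilon,\dots,h\varepsilon$. It spends at least $2h$, which is more than $(h/2)E^\star$.

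This does not contradict the completion time obtained in [1]. It shows that the construction there does not meet the tie-breaking rule. By Theorem 1, no modification of bounded width meets it on all instances.

## VI. Conclusion

On a Gaussian channel, the epoch-by-epoch method of [1] cannot be extended to its own energy tie-break, or to traffic in which one packet may be overtaken. In both cases the data and energy constraints close into a cycle. On almost every instance of our families, any exact computation must then handle all but at most three of the epochs' exponentials in a single step.

These bounds concern exact finite constructions. They are not bounds on running time, and they do not apply to convex programming or bisection carried out to a prescribed accuracy.

## Appendix A

### Derivations as deformations

We use the standard Taylor homomorphism of a derivation. Let $F\subset\mathbb R$ be finitely generated over $K$, and let $\partial:F\to F$ be a derivation that vanishes on $K$. For $a\in F$ put
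$$a(s)=\sum_{m\ge0}\frac{\partial^m a}{m!}\,s^m .$$

This series converges near $s=0$. Indeed, write $F=K(w)$ for a finite tuple $w$, and $\partial w=R(w)$ with rational functions $R$ that are regular at $w$. The equation $\omega'=R(\omega)$ with $\omega(0)=w$ has an analytic solution. If $a=Q(w)$ with $Q$ rational and regular at $w$, the chain rule shows that $a(s)$ is the Taylor series of $Q(\omega(s))$.

By the Leibniz rule, $a\mapsto a(s)$ is a homomorphism of $K$-algebras. Also $a(0)=a$ and $a'(s)=(\partial a)(s)$. Hence, for small $s$:

(a) any finitely many polynomials over $K$ in elements of $F$ keep their signs, including the sign zero;

(b) if $\partial a=0$, then $a(s)$ is constant;

(c) if $x,e^x\in F$ and $\partial e^x=e^x\partial x$, then $(e^x)(s)=e^{x(s)}$.

In case (c) we say that $\partial$ *respects* $x$.

**Claim.** Suppose that a call with stored data $v$ returns $(x,z)$, and that $F$ contains $v,x,e^x,z$. If $\partial v=0$ and $\partial$ respects every entry of $x$, then $\partial x=0$ and $\partial z=0$.

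*Proof.* By (a)–(c), the point $(x(s),z(s))$ is feasible for the same call when $s$ is small. Its objective value is $\varphi(s)$, where $\varphi=f(v,x,e^x,z)\in F$. Local minimality gives $\partial\varphi=\varphi'(0)=0$, so $\varphi(s)$ is constant by (b). The minimum is strict, so $(x(s),z(s))$ is constant. ∎

### Proof of Lemma 4

The derivations of $F_i$ that vanish on $F_{i-1}$ form an $F_i$-vector space of dimension $\operatorname{td}(F_i/F_{i-1})$. Choose $d=\dim A_i-\dim A_{i-1}$ exponents of the $i$-th call that span $A_i$ over $A_{i-1}$. Respecting them imposes $d$ linear conditions on such a derivation.

Every other exponent $x$ of the call satisfies a relation $Nx=\sum_bN_bx_b+c$. Here $N\ne0$ and the $N_b$ are integers, $c\in K$, and each $x_b$ is a chosen exponent or an earlier one. Then
$$(e^x)^N=e^c\prod_b(e^{x_b})^{N_b},\qquad e^c\in K .$$
Taking logarithmic derivatives shows that a derivation which respects the $x_b$ also respects $x$.

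By the Claim, the $d$ conditions force the derivation to be zero. Hence $\operatorname{td}(F_i/F_{i-1})\le d$. ∎

### Proof of Theorem 3

Take a generic $(\ell,r)\in\Omega_2$. In the corresponding instance, give packet 1 the deadline $\sum_i\ell_i$. The input is now equivalent to $p$ by a rational linear change of coordinates. By Lemma 3 the instance is feasible, and it becomes infeasible if $E_n$ is decreased by any amount.

Run a test of width at most $2n-3$ on it, and let $F$ and $A$ be the final field and space. As in the proof of Lemma 4, respecting all exponents imposes at most $\dim A$ linear conditions on the derivations of $F$ over $K$. By Lemma 6, the derivations that respect all exponents form a space of dimension at least $\kappa+1$.

On this space, the map $\partial\mapsto\partial p\in F^{\kappa+1}$ is injective, by the Claim applied to one call after another. It is therefore surjective. Choose $\partial$ with $\partial E_n=-1$ that vanishes on the other coordinates of $p$. Then $p(s)$ is the same instance with $E_n$ replaced by $E_n-s$.

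For small $s>0$, properties (a) and (c) show that the deformed stored numbers solve the same systems and have the same signs. Each call has exactly one solution. By induction on the steps, the test follows the same path on $p(s)$ as on $p$ and gives the same answer. One of the two answers is wrong. ∎

## Appendix B

### A rank inequality on the cycle

We use Rado's theorem in its defect form [17]. For finite nonempty sets of vectors $Z_1,\dots,Z_n$, the largest rank of a selection of one vector from each set is
$$\min_{I\subseteq\{1,\dots,n\}}\Big(\operatorname{rk}\bigcup_{j\in I}Z_j+n-|I|\Big).$$
Its use for generic points of subspaces follows Lovász [18].

**Lemma 7.** Let $c_1,\dots,c_{2n}$ be nonzero rational vectors of total rank $\rho$, indexed cyclically. Suppose that $a_1,\dots,a_n$ are algebraically independent over $\mathbb Q$, and that $b_1,\dots,b_n$ are too. Put
$$R_D=\operatorname{rk}\{c_{2j-1}-a_jc_{2j}\}_{j=1}^n,\qquad R_E=\operatorname{rk}\{c_{2j}-b_jc_{2j+1}\}_{j=1}^n .$$
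Then $R_D+R_E\ge\min\{2\rho,\ \rho+2,\ 2n\}$.

*Proof.* A minor of the matrix with columns $c_{2j-1}-a_jc_{2j}$ is a multilinear polynomial in the $a_j$. Up to sign, its coefficients are the corresponding minors of the selections from the pairs $\{c_{2j-1},c_{2j}\}$. Hence $R_D$ is at least the rank of every such selection. The same holds for $R_E$.

View the indices as the vertices of a cycle with data edges $\{2j-1,2j\}$ and energy edges $\{2j,2j+1\}$. By Rado's theorem, there are a set $I$ of data edges and a set $J$ of energy edges such that
$$R_D+R_E\ge\operatorname{rk}V_I+\operatorname{rk}V_J+2n-|I|-|J|. \tag{6}$$
Here $V_I$ and $V_J$ are the sets of vertices they cover, and the rank of a vertex set is the rank of its vectors.

If $I\cup J$ has at most one edge, the right side of (6) is at least $2n$, because the vectors are nonzero. If $I\cup J$ is the whole cycle, the right side equals $2\rho$.

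Otherwise $I\cup J$ has at least two edges and consists of $m\ge1$ disjoint paths. Then $|V_I\cup V_J|=|I|+|J|+m$. Deleting a vector lowers the rank by at most one, so
$$\operatorname{rk}(V_I\cup V_J)\ge\rho-2n+|I|+|J|+m .$$
By submodularity of rank, the right side of (6) is at least $\rho+m+\operatorname{rk}(V_I\cap V_J)$. If $m\ge2$, this is at least $\rho+2$. If $m=1$, the path has an interior vertex, which lies in $V_I\cap V_J$, and we again obtain $\rho+2$. ∎

### Proof of Lemma 5

Write $y_i=e^{r_i}$. Apply Fact 1 with $x=t$. Since $\operatorname{td}(K(t,e^t)/K)\le2\dim\langle t\rangle$, the $2\kappa$ numbers $t,e^t$ are algebraically independent over $K$. In particular, so are the free coordinates of $\ell$ together with
$$r_1,\dots,r_{2n-1},\quad y_1,\dots,y_{2n-1}.$$
The numbers $r_{2n}$ and $y_{2n}$ are determined by (3).

*Part (i).* We obtain $\dim X=2n-1$ and
$$\delta(X)=\dim\Lambda+2(2n-1)-(2n-1)=\kappa .$$
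For $A\supseteq X$, let $A'=A+\langle\ell\rangle$. Fact 1 gives $\operatorname{td}(K(A',e^{A'})/K)\ge\dim A'+\kappa$. The lengths already belong to $K(p,A,e^A)$, so passing to $K(A',e^{A'})$ raises the transcendence degree by at most $\dim A'-\dim A$. Hence $\delta(A)\ge\kappa$.

*Parts (ii) and (iii).* Let $Y\subseteq X$. The vectors $\alpha\in\mathbb Q^{2n}$ with $\alpha\cdot r\in Y$ form a space of dimension $\rho=\dim Y+1$. It contains the normal vector $\sigma=(1,-1,\dots,1,-1)$ of $H$. Let $G$ be an integer matrix whose rows are a basis of this space, and let $c_1,\dots,c_{2n}$ be its columns. No column is zero, because $\sigma$ lies in the row space. Put
$$a_j=\frac{\ell_{2j-1}}{\ell_{2j}},\qquad b_j=\frac{\ell_{2j}\,y_{2j}}{\ell_{2j+1}\,y_{2j+1}} .$$

For either choice of $\Lambda$, the $a_j$ are algebraically independent over $\mathbb Q$. The numbers $b_1,\dots,b_{n-1}$ are algebraically independent over $\mathbb Q(\ell)$. By (3), the product $b_1\cdots b_n=(a_1\cdots a_n)^{-1}$ is a transcendental element of $\mathbb Q(\ell)$. Thus the $b_j$ are algebraically independent over $\mathbb Q$ as well. Define $R_D$ and $R_E$ as in Lemma 7.

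First consider the data. The $D_j$ and the entries of $Gr$ are linear forms in $r$, which is a generic point of $H$ over $K(\ell)$. Their transcendence degree over $K(\ell)$ is therefore their rank as forms on $H$.

On the whole space, the $n$ forms (1) are independent. Their common kernel is spanned by the vectors $\mathbf e_{2j-1}-a_j\mathbf e_{2j}$, where the $\mathbf e_i$ are the unit vectors, and $G$ has rank $R_D$ on this kernel. The total rank is thus $n+R_D$. Restricting to $H$ lowers it by exactly one, since $\sigma$ is in the row space of $G$. Therefore
$$\operatorname{td}\big(K(\ell,D,Y)/K(\ell)\big)=n+R_D-1. \tag{7}$$

Next consider the energy. A derivation of $K(\ell,r,y)$ over $K(\ell,r)$ is specified by the vector $\xi=(\partial y_i/y_i)_i$, which is arbitrary subject to $\sigma\cdot\xi=0$. For a row $\alpha$ of $G$,
$$\frac{\partial e^{\alpha\cdot r}}{e^{\alpha\cdot r}}=\alpha\cdot\xi,\qquad \partial E_j=\ell_{2j}y_{2j}\,\xi_{2j}+\ell_{2j+1}y_{2j+1}\,\xi_{2j+1}.$$
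By the Jacobian criterion, the transcendence degree of these elements is the rank of these forms on the hyperplane $\sigma\cdot\xi=0$. The common kernel of the $n$ forms $\partial E_j$ on the whole space is spanned by the vectors $\mathbf e_{2j}-b_j\mathbf e_{2j+1}$. The same count as before gives
$$\operatorname{td}\big(K(\ell,r,E,e^Y)/K(\ell,r)\big)=n+R_E-1. \tag{8}$$

Since $K(\ell,D,Y)\subseteq K(\ell,r)$, equations (7) and (8) imply
$$\begin{aligned}\delta(Y)&\ge\dim\Lambda+(n+R_D-1)+(n+R_E-1)-(\rho-1)\\&=\kappa+R_D+R_E-\rho .\end{aligned}$$
By Lemma 7,
$$\delta(Y)\ge\kappa+\min\{\rho,\ 2,\ 2n-\rho\}.$$

For $Y=0$ we have $\rho=1$, so $\delta(0)\ge\kappa+1$. Equality holds because $p$ has $\kappa+1$ coordinates, which proves (ii). For $1\le\dim Y\le2n-3$ we have $2\le\rho\le2n-2$, which proves (iii). ∎
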